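# Identification of a Kalman Filter without Stability Constraints: the Number of Local Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simpson and Diehl showed that local minimizers of the prediction error cost for a Kalman gain are consistent on a uniformly stable feasible set. They conjectured that a bounded cost already enforces such stability. We ask how many local minimizers there are when the constraint is removed. For a single-output system with $n$ states, Gaussian innovations and $N$ samples, we prove that the number of local minimizers with cost at most $v$ is almost surely $\min(v,N)^{\lfloor n/2\rfloor}$, up to powers of $\log N$. The upper and lower bounds hold simultaneously for all $v$, from twice the cost of the true filter to any fixed power of $N$. The minimizers arise from unstable filters whose poles cancel zeros of the power series of the innovations. We also characterize the limit points of stationary points with bounded cost, and show that the conjecture fails almost surely for every single-output system. With several outputs, the same cancellation makes the likelihood unbounded for every dataset.

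**Keywords:** Linear system identification, Kalman filtering, Prediction error methods, Non-convex optimization, Random power series.

## 1. Introduction

When the noise covariances of a linear system are unknown, its Kalman gain can be fitted to data with the Prediction Error Method (PEM). The cost is non-convex, so a solver can be expected to return only a local minimizer. Simpson and Diehl (2026) proved that this is harmless on a uniformly stable set of gains, where all stationary points converge to the true gain. At the end of their Section 4, they conjecture that stationary points with bounded cost are automatically uniformly stable.

The conjecture is plausible, since the prediction errors of a fixed unstable filter grow exponentially. However, a fitted gain depends on the data, and the cost is a polynomial defined for every gain. This leads to our question: how many local minimizers does this polynomial have, and how good are they?

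For one output and $n$ states, we show that *the number of local minimizers with cost at most $v$ is of order $\min(v,N)^{\lfloor n/2\rfloor}$, up to logarithmic factors*. Thus, from two states on, more data create polynomially many local solutions. The lower bound comes from counting pole-zero cancellations. The upper bound is harder: Bézout's theorem only gives the exponent $n$, and the cost has exponentially narrow wells. Its main ingredient is an algebraic inequality which shows that, at a stationary point, the noise can move the gradient in every direction.

Earlier results mostly concern the stable region and its boundary. Åström and Söderström (1974) proved unimodality of the limiting cost for ARMA models. Macpherson and Fuller (1983) proved consistency of least squares for first-order moving averages on the closed invertible interval. The exact likelihood is a different criterion; see Davis and Dunsmuir (1996) for its local maxima near the unit circle, and Améndola and Riffo (2026) for an algebraic study. Unstable fits do occur in practice: Paulin and Elvira (2026) report that twelve of fourteen unconstrained conditional likelihood fits of a vector ARMA model were noninvertible. We are not aware of an earlier determination of the number of local minimizers of the PEM cost.

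Several ideas are borrowed. Cancelling an unstable mode, so that a recursion has a bounded anticausal solution, is classical (Blanchard and Kahn, 1980). Zeros of Gaussian power series are well studied (Edelman and Kostlan, 1995; Peres and Virág, 2005). Bounding the number of sufficiently deep minima by polynomial approximation follows Yomdin (1985) and Buhovsky et al. (2022).

**Outline of this paper.** Section 2 states the problem. Section 3 explains the cancellation and disproves the conjecture. Section 4 counts and locates the local minimizers. Section 5 gives two examples, Section 6 considers several outputs, and Section 7 concludes. Technical proofs are in the Appendix.

**Notation.** For a Laurent polynomial $f$, $\|f\|$ is the Euclidean norm of its coefficients, and $f^*(z):=f(1/z)$. We write $[f]$ for the part of a series with degrees $0,\dots,N$, and $\int$ for the average over $|z|=1$. We set $\ell:=\log N$ and $d:=\lfloor n/2\rfloor$. The letter $K$ denotes positive constants that may depend on the system, the realization and the exponent $\alpha$ below, but not on $N$, $v$ or the gain. The relation $X\lesssim Y$ means $X\le N^KY$ for large $N$.

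## 2. Problem Statement

The data are generated by the innovation model
$$x_{k+1}=Ax_k+Bu_k+L^\star e_k,\qquad y_k=Cx_k+e_k,$$
with $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^q$. The first assumption is that of Simpson and Diehl (2026).

**Assumption 1 (The system).**

a) $A,B,C,x_0$ are known, $(A,C)$ is observable, and $C$ has rank $q$.

b) $A_\star:=A-L^\star C$ has spectral radius less than one.

c) The $e_k$ are independent and centered, with covariance $S^\star\succ0$ and uniformly bounded fourth moments.

Until Section 6 we take $q=1$, and we normalize $S^\star=1$. The following is used only in Sections 4 and 5 and in the Appendix.

**Assumption 2 (Gaussian noise).** The $e_k$ are Gaussian.

## 3. The unconstrained prediction error method

For any gain $L$, let $\hat x_0=x_0$ and
$$\hat x_{k+1}=A\hat x_k+Bu_k+L\varepsilon_k,\qquad \varepsilon_k:=y_k-C\hat x_k .$$
We study the problem
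$$\underset{L\in\mathbb R^n}{\text{minimize}}\quad V_N(L):=\frac1N\sum_{k=1}^N\varepsilon_k^2 .$$
By the strong law of large numbers, almost surely,
$$\frac1N\sum_{k=0}^N e_ke_{k+j}\longrightarrow \mathbf 1_{j=0}\quad\text{for all } j\ge 0. \tag{1}$$
In particular $e_k=o(\sqrt k)$, so $E(z):=\sum_{k\ge0}e_kz^k$ is holomorphic in the open unit disc.

The difference $\xi_k=\hat x_k-x_k$ satisfies $\xi_{k+1}=A_\star\xi_k+(L-L^\star)\varepsilon_k$ and $e_k=\varepsilon_k+C\xi_k$. With the formal series $\mathcal E:=\sum_k\varepsilon_kz^k$, this reads
$$E=H\mathcal E,\qquad H(z):=I+zC(I-zA_\star)^{-1}(L-L^\star). \tag{2}$$
Define $c(z):=\det(I-z(A-LC))$ and $c_\star(z):=\det(I-zA_\star)$. For one output $H=c/c_\star$, so
$$c\,\mathcal E=c_\star E. \tag{3}$$

By observability, $L\mapsto c$ is an affine bijection onto the real polynomials of degree at most $n$ with $c(0)=1$. We therefore use $c$ as the variable. Its zeros in the open unit disc are the reciprocals of the eigenvalues of $A-LC$ of modulus greater than one. We write
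$$P:=[\mathcal E],\qquad \mathcal S_N(v):=\{c: V_N(c)\le v\}.$$

**Lemma 1 (Approximate cancellation).** Fix $\alpha\ge1$. Almost surely, for large $N$, every $c\in\mathcal S_N(N^\alpha)$ satisfies $\|c\|\le K$ and
$$\left|\frac{c(z)P(z)}{c_\star(z)}-E(z)\right|\le N^{\alpha+3}|z|^N\qquad\text{for } |z|\le1-\frac1N. \tag{4}$$

*Proof.* By (3), $cP-c_\star E$ has only terms of degree greater than $N$. On the stated disc, its modulus is thus at most $K(\|c\|\|P\|+N^2)|z|^N$. Since $\|P\|^2\le N^{\alpha+1}+e_0^2$, it suffices to prove $\|c\|\le K$.

Let $e_j$ be the first nonzero innovation. Both $E$ and $\mathcal E$ start with $e_jz^j$, so division in (3) gives $\|c\|\le K(1+\|P\|)^n\lesssim1$. Hence any zero $\zeta$ of $c$ with $|\zeta|\le1/2$ satisfies $|E(\zeta)|\lesssim|\zeta|^N$. But $|E(z)|\ge|z|^j/K$ on a fixed disc around the origin. For large $N$, $c$ has no zero in that disc, which bounds its coefficients. ∎

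In particular, these sublevel sets are compact. We will use the following observation twice. If a nonempty subset of $\mathcal S_N(v)$ is both open and closed in $\mathcal S_N(v)$, then a minimizer of $V_N$ on that subset is an unconstrained local minimizer.

**Proposition 2 (Bounded cost does not imply stability).** Under Assumption 1 with $q=1$, almost surely $E$ has infinitely many zeros in $(0,1)$. For each such zero $\eta$, there are local minimizers $\hat L_N$ of $V_N$, defined for large $N$, such that $V_N(\hat L_N)$ is bounded and an eigenvalue of $A-\hat L_NC$ tends to $1/\eta>1$.

*Proof.* By Lyapunov's central limit theorem, $\sqrt{1-x^2}E(x)$ tends in law to $\mathcal N(0,1)$ as $x\uparrow1$. The two events $\{\limsup_{x\uparrow1}\pm\sqrt{1-x^2}E(x)\ge1\}$ therefore have positive probability. They are tail events, so both are almost sure, and $E$ changes sign infinitely often.

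If $E(\eta)=0$, the $k$-th coefficient of $E/(1-z/\eta)$ is
$$\sum_{j\le k}e_j\eta^{j-k}=-\sum_{j>k}e_j\eta^{j-k}.$$
By (1) and (3), the cost of $c=1-z/\eta$ is thus bounded by some $v$ for all $N$.

Take a small closed disc around $\eta$ containing no other zero of $E$. By (4), for large $N$ no element of $\mathcal S_N(v)$ vanishes on its boundary. Those with a zero inside form a nonempty open and closed subset, which contains a local minimizer. By (4) again, that zero tends to $\eta$. ∎

## 4. The number of local solutions

Let $M_N(v)$ be the number of local minimizers of $V_N$ with cost at most $v$. Assumptions 1 and 2 hold in this section, and $\alpha\ge1$ is fixed. We need four lemmas, proved in the Appendix. Each holds almost surely for all large $N$.

**Lemma 3 (Zeros of the innovation series).**

a) $|E|,|E'|,|E''|\le N^4$ for $|z|\le1-\frac1{2N}$, and $|E|^2\le N\ell^2$ for $|z|=1-\frac1N$.

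b) No point with $|z|\le1-\frac1N$ satisfies both $|E|\le N^{-20}$ and $|E'|\le N^{-10}$.

c) For $1/N\le\delta<1$, a closed sector of opening $\theta\ge0$ of the disc $|z|\le1-\delta$ contains at most $\ell^3(1+\theta/\delta)$ zeros of $E$.

d) For $1/N\le\delta\le\ell^{-30}$, that disc contains at least $1/(\delta\ell^{26})$ zeros of $E$.

In particular all zeros of $E$ are simple. By a), b) and Taylor's formula, every zero $\eta$ with $|\eta|\le1-1/N$ satisfies
$$|E(z)|\ge\tfrac12N^{-10}|z-\eta|\qquad\text{for }|z-\eta|\le3N^{-15}. \tag{5}$$

**Lemma 4 (Distance to the unit circle).** If $2\le v\le N/\ell^4$ and $V_N(L)\le v$, then every eigenvalue $\lambda$ of $A-LC$ satisfies $\big|1-|\lambda|\big|\ge1/(Kv)$.

So a bounded cost keeps the eigenvalues away from the circle, although they may lie on either side of it. The next two lemmas give the upper bound.

**Lemma 5 (Analytic covering).** For $2\le v\le N^\alpha$, the set $\mathcal S_N(v)$ is covered by the images of at most $K\min(v,N)^d\ell^{5n}$ continuous maps $\Psi$ from $[-1,1]^n$ to the space of gains. Each $V_N\circ\Psi$ extends holomorphically to the polydisc of radius $2$, with modulus $\lesssim1$.

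**Lemma 6 (No shallow minima).** There is $\epsilon_N\gtrsim1$ with the following property. The local minimizers $c\in\mathcal S_N(N^\alpha)$ have pairwise disjoint open neighborhoods $U_c$ such that $V_N=V_N(c)+\epsilon_N$ on the boundary of $U_c$.

We can now state the main result.

**Theorem 7 (Number of local minimizers).** There is a constant $\gamma$, depending only on $n$, such that almost surely, for all large $N$ and all $v\in[2,N^\alpha]$,
$$(\log N)^{-\gamma}\;\le\;\frac{M_N(v)}{\min(v,N)^{\lfloor n/2\rfloor}}\;\le\;(\log N)^{\gamma}.$$
In particular, for every fixed $t>0$, almost surely
$$\frac{\log M_N(N^t)}{\log N}\longrightarrow\Big\lfloor \frac n2\Big\rfloor\min(t,1).$$

*Proof.* Put $w:=\min(v,N)$.

*Upper bound.* Take a map $\Psi$ from Lemma 5. By Cauchy's estimates, the Taylor polynomial $Q$ of $V_N\circ\Psi$ of some degree $D\le K\ell$ approximates it within $\epsilon_N/4$ on the cube. Add a small generic linear function to $Q$, keeping the error below $\epsilon_N/3$. By Sard's theorem, the restriction of $Q$ to each open face of the cube then has only nondegenerate stationary points. By Bézout's theorem, there are at most $(3D)^n$ of them in total, counting the vertices.

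Let $c\in\mathcal S_N(v)$ be a local minimizer in the image of $\Psi$. The set $\Psi^{-1}(U_c)$ is relatively open in the cube. On its relative boundary $Q\ge V_N(c)+2\epsilon_N/3$, whereas $Q\le V_N(c)+\epsilon_N/3$ at a preimage of $c$. So this set contains a local minimizer of $Q$ on the cube, which is one of the points just counted. The sets $\Psi^{-1}(U_c)$ are disjoint. Summing over the maps gives $M_N(v)\le Kw^d\ell^{6n}$.

*Lower bound.* Since $V_N(c_\star)\to1$, Lemma 1 gives $M_N(v)\ge1$. We may therefore assume $d\ge1$ and $w\ge\ell^{60n+33}$. Set
$$\delta:=\ell^{60n+3}/w,\qquad\theta:=\ell^{-30}\ge\delta,$$
and let $\nu$ be the number of zeros of $E$ in $|z|\le1-\delta$. By Lemma 3, $\nu\ge1/(\delta\ell^{26})\ge\ell^4$, and a sector of opening $2\theta$ contains at most $3\nu/\ell$ of these zeros. At most $K$ of them have modulus below $1/2$.

Choose successively $d$ of these zeros in the upper half-plane, with moduli at least $1/2$, and with arguments at least $\theta$ away from each other and from $0$ and $\pi$. Each step leaves at least $\nu/3$ choices. Adding conjugates, we obtain at least $(\nu/3)^d/d!$ sets $Z$, each consisting of $2d$ points at mutual distances at least $\theta/4$. Define
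$$p_Z(z):=\prod_{\eta\in Z}(1-z/\eta).$$

The separation gives $|p_Z(z)|^{-2}\le(8/\theta)^{2n}\sum_{\eta\in Z}|z-\eta|^{-2}$. For $c=p_Z$, the series $\mathcal E=c_\star E/p_Z$ is holomorphic in the unit disc. Parseval's identity on the circle of radius $r=1-1/N$ and Lemma 3a) yield
$$V_N(p_Z)\le\frac{r^{-2N}}N\int|\mathcal E(rz)|^2\le\frac{K\ell^2\theta^{-2n}}{\delta}\le w .$$
Thus every $p_Z$ belongs to $\mathcal S_N(v)$.

Draw a circle of radius $N^{-15}$ around each of the $\nu$ zeros. By (5), each circle encloses exactly one zero of $E$, and $|E|\ge N^{-25}/2$ on it. There, the right side of (4) is smaller than any power of $1/N$, because $N\delta\ge\ell^2$. Hence no $c\in\mathcal S_N(v)$ vanishes on these circles.

The numbers of zeros of $c$ inside the circles are therefore locally constant on $\mathcal S_N(v)$. They distinguish the $p_Z$, which consequently lie in disjoint open and closed subsets. Each subset contains a local minimizer, so $M_N(v)\ge(\nu/3)^d/d!$, with $\nu\ge w\ell^{-60n-29}$. ∎

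At bounded cost we can also locate the solutions. Let $Z$ be a conjugation-invariant set of $m\le n$ zeros of $E$. Its *cell* is the set of products $p_Zs$, where $s$ is real, $s(0)=1$, $\deg s\le n-m$, and $s$ has no zero in the closed unit disc. On the cells, define
$$\bar V(c):=\int|c_\star/c|^2 .$$
The cell of $Z=\emptyset$ is the set of stabilizing gains, where $\bar V$ is the limit cost of Simpson and Diehl. A cell with $m=n$ is a single point, which we regard as a nondegenerate minimizer within its cell.

**Theorem 8 (Limits of stationary points).** Almost surely, the following hold.

a) Any sequence of stationary points of $V_N$ with bounded cost is bounded. Each limit point lies in a cell and is stationary for the restriction of $\bar V$ to that cell.

b) Let $c^0$ be a nondegenerate stationary point of such a restriction, and let $v>\bar V(c^0)$. Some neighborhood of $c^0$ contains, for all large $N$, exactly one stationary point of $V_N$ with cost at most $v$. This point tends to $c^0$, and its cost tends to $\bar V(c^0)$. It is a local minimizer if and only if $c^0$ is one within its cell.

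*Proof.* A sequence with bounded cost is bounded by Lemma 1, and its limit points have no zero on the unit circle by Lemma 4. By (4) and Hurwitz's theorem, their zeros in the disc are distinct zeros of $E$. So they lie in cells.

Fix a point $c^0=p_Zs^0$ of a cell, with $Z=\{\eta_1,\dots,\eta_m\}$. Nearby polynomials factor uniquely as $c=s\prod_i(1-z/\zeta_i)$, with $\zeta_i$ near $\eta_i$. Let $g_j$, $j\in\mathbb Z$, be the Laurent coefficients of $c_\star/c$ on the unit circle, and set $\tilde\varepsilon_k:=\sum_{j\le k}g_je_{k-j}$. The residue theorem applied to (3) gives
$$\varepsilon_k=\tilde\varepsilon_k+\sqrt N\sum_{i=1}^m\beta_i\sigma_i\zeta_i^{N-k}, \tag{6}$$
where
$$\beta_i:=-\frac{c_\star(\zeta_i)}{\zeta_ic'(\zeta_i)}\ne0,\qquad\sigma_i:=\frac{E(\zeta_i)}{\sqrt N\,\zeta_i^N}.$$

The $g_j$ decay exponentially, uniformly on a complex neighborhood of $c^0$. Also $|N^{-1}\sum_{k\le N}e_{k-i}e_{k-j}|\le K(1+|i|+|j|)$, with $e_k:=0$ for $k<0$. By (1) and dominated convergence, uniformly on that neighborhood,
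$$\frac1N\sum_{k=1}^N\tilde\varepsilon_k^2\to\sum_jg_j^2,\qquad\max_{k\le N}|\tilde\varepsilon_k|=o(\sqrt N).$$
The equations (6) for $N-m<k\le N$ form a Vandermonde system. Hence a bounded cost implies a bounded $\sigma$.

Conversely, for bounded complex $\sigma_i$ and large $N$, Rouché's theorem gives exactly one corresponding $\zeta_i$ near $\eta_i$. It is holomorphic in $\sigma_i$ and tends uniformly to $\eta_i$. Thus $(\sigma,s)$ are coordinates, in which
$$V_N\longrightarrow\sum_jg_j^2+\sum_{k\ge0}\Big(\sum_i\beta_i\sigma_i\eta_i^k\Big)^2,$$
with $g_j$ and $\beta_i$ evaluated at $p_Zs$. The convergence is locally uniform in complex coordinates, so all derivatives converge too.

For real gains, the first term is $\bar V(p_Zs)$ and the second is a positive definite quadratic form in $\sigma$. The limit is therefore stationary exactly when $\sigma=0$ and $\nabla_s\bar V(p_Zs)=0$, which proves a). At such a point its Hessian is block diagonal, with a positive definite $\sigma$-block. Part b) follows because nondegenerate stationary points persist uniquely, with the same signature, under small $C^2$ perturbations. ∎

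## 5. Examples

**A one-dimensional system.** Let $n=1$ and $a:=A-L^\star C$. The cells are the stable interval and one point for each real zero $\eta$ of $E$, namely
$$L_\eta=\frac{A-1/\eta}{C},\qquad\bar V(L_\eta)=\frac{\eta^2(1-2a\eta+a^2)}{1-\eta^2}.$$
On the stable interval, $\bar V=1+(\lambda-a)^2/(1-\lambda^2)$ with $\lambda=A-LC$, and the only stationary point is $L^\star$.

Fix $v>1$. By Theorem 8, almost surely $M_N(v)-1$ eventually equals the number of real zeros with $\bar V(L_\eta)<v$. Real zeros of $E$ have intensity $1/(\pi(1-\eta^2))$ (Edelman and Kostlan, 1995). The mean of this limiting number is therefore
$$\frac1\pi\log\frac{4v}{1-a^2}+o(1)\qquad(v\to\infty).$$
By (6), the well around $L_\eta$ has width of order $\sqrt N|\eta|^N$. It soon becomes invisible on a plotting grid, although its minimum value converges to a finite limit.

**A two-state system.** For $n=2$, each conjugate pair of zeros of $E$, and each pair of real zeros, eventually carries exactly one local minimizer of bounded cost. By Theorem 7, the number of local minimizers with cost at most $N$ is $N$ up to logarithmic factors. This is compatible with the two-state experiment of Simpson and Diehl, in which all runs reach one solution, because their iterates are constrained to be stabilizing.

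## 6. Extensions

With several outputs, an unstable pole needs to be cancelled in only one output direction, and the gain can select that direction. Cancellation is then possible along a continuum. We record a consequence for joint estimation of the gain and the covariance, with objective
$$J_N(L,S):=\frac1N\sum_{k=1}^N\varepsilon_k^\top S^{-1}\varepsilon_k+\log\det S .$$

**Proposition 9 (Unbounded likelihood).** Under Assumption 1 with $q\ge2$, for every $N$ and every dataset, $\inf_{L,\,S\succ0}J_N(L,S)=-\infty$.

*Proof.* Choose state coordinates with $\|A_\star\|<1$, and let $\Theta(z):=C(I-zA_\star)^{-1}C^\top$. For real unit vectors $b$ and $|z|\le1$, we have $\operatorname{Re}b^\top\Theta b\ge\frac12\|C^\top b\|^2\ge1/K$.

For small $\zeta>0$, choose $b$ orthogonal to $[E](\zeta)$, and set
$$L:=L^\star-\mu C^\top bb^\top,\qquad\mu:=\frac1{\zeta\, b^\top\Theta(\zeta)b}.$$
Then $f:=\det H=1-\mu z\,b^\top\Theta b$ satisfies $|f|\ge1/(K\zeta)$ on the unit circle. By Rouché's theorem, its only zero in the disc is the simple zero $\zeta$. Hence
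$$H^{-1}[E]=[E]+\mu z\,\Theta b\,\frac{b^\top[E]}{f}$$
is holomorphic on the closed disc. By (2), its first $N+1$ coefficients are the $\varepsilon_k$.

On the circle, this function is bounded uniformly in $\zeta$, and its component along $b$ is $b^\top[E]/f=O(\zeta)$. By Parseval's identity and Hadamard's inequality, $\hat S:=\frac1N\sum_{k=1}^N\varepsilon_k\varepsilon_k^\top$ has determinant $O(\zeta^2)$. Since $\inf_SJ_N(L,S)=q+\log\det\hat S$, the claim follows as $\zeta\to0$. ∎

## 7. Conclusion

For single-output systems, the stability constraint in Kalman gain identification cannot be replaced by a bound on the cost. Without the constraint, there are about $\min(v,N)^{\lfloor n/2\rfloor}$ local minimizers below the level $v$, and those of bounded cost are organized by the zeros of the innovation series.

Our count assumes Gaussian noise, is sharp only up to logarithmic factors, and does not cover minimizers of superpolynomial cost. Removing these restrictions, and counting for several outputs, remain open.

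## References

Améndola, C. and Riffo, G. (2026). Likelihood geometry of moving average and autoregressive processes. arXiv:2607.04046.

Åström, K.J. and Söderström, T. (1974). Uniqueness of the maximum likelihood estimates of the parameters of an ARMA model. *IEEE Trans. Automat. Control*, 19, 769–773.

Blanchard, O.J. and Kahn, C.M. (1980). The solution of linear difference models under rational expectations. *Econometrica*, 48, 1305–1311.

Buhovsky, L., Payette, J., Polterovich, I., Polterovich, L., Shelukhin, E., and Stojisavljević, V. (2022). Coarse nodal count and topological persistence. arXiv:2206.06347.

Davis, R.A. and Dunsmuir, W.T.M. (1996). Maximum likelihood estimation for MA(1) processes with a root on or near the unit circle. *Econometric Theory*, 12, 1–29.

Edelman, A. and Kostlan, E. (1995). How many zeros of a random polynomial are real? *Bull. Amer. Math. Soc.*, 32, 1–37.

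Macpherson, B.D. and Fuller, W.A. (1983). Consistency of the least squares estimator of the first order moving average parameter. *Ann. Statist.*, 11, 326–329.

Paulin, D. and Elvira, V. (2026). Scalable estimation of VARMA models. arXiv:2608.06340.

Peres, Y. and Virág, B. (2005). Zeros of the i.i.d. Gaussian power series: a conformally invariant determinantal process. *Acta Math.*, 194, 1–35.

Simpson, L. and Diehl, M. (2026). Identification of a Kalman filter: consistency of local solutions. arXiv:2601.04198.

Yomdin, Y. (1985). Global bounds for the Betti numbers of regular fibers of differentiable mappings. *Topology*, 24, 145–152.

## Appendix A. Technical proofs

The Borel–Cantelli lemma is used without mention whenever failure probabilities are summable.

### A.1 Proof of Lemma 3

a) The first bounds follow from $|e_k|\le K\sqrt{k+1}$. On $|z|=1-1/N$, the variance of $E(z)$ is at most $N$. A Gaussian tail bound on a net of spacing $N^{-4}$, together with the bound on $E'$, gives the last bound.

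b) Take an $N^{-10}$-net of the disc, with $O(N^{20})$ points. By a), a violation of b) produces a net point where $|E'|\le2N^{-6}$ and $|E|\le3N^{-16}$. Conditionally on $e_2,e_3,\dots$, the pair $(\operatorname{Re}E,\operatorname{Re}E')$ at a fixed point is an affine image of $(e_0,e_1)$ with determinant one. Its density is therefore bounded. Each net point has failure probability $O(N^{-22})$, and the union has probability $O(N^{-2})$.

c) Cover $|z|\le1-1/N$ by discs with centers $z_j$ in that set and radii $(1-|z_j|)/4$. Use $O(2^i)$ evenly spaced centers at distance about $2^{-i}$ from the circle. There are $O(N)$ discs, and the sector meets $O(\ell+\theta/\delta)$ of them.

Since $e_0$ has bounded density, all centers satisfy $|E(z_j)|\ge N^{-3}$, except with probability $O(N^{-2})$. By a) and Jensen's formula on the doubled discs, each disc contains $O(\ell)$ zeros.

d) Let $T(r):=\int\log|E(rz)|$ and $X_r:=T(r)+\frac12\log(1-r^2)$. For $|z|=1$, the variable $G=\sqrt{1-r^2}E(rz)$ is a centered planar Gaussian with $\mathbb E|G|^2=1$. One of its coordinates has variance at least $1/2$, so $\mathbb E(|G|^{1/2}+|G|^{-1/2})$ is bounded by an absolute constant. By convexity, so is $\mathbb E\exp(|X_r|/2)$.

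At $r=1-2^{-j}$, we thus have $|X_r|\le4\log j$ for all large $j$. Since $T$ is nondecreasing, for large $N$,
$$\Big|T(r)-\tfrac12\log\tfrac1{1-r}\Big|\le6\log\ell\qquad\text{for all }r\le1-1/N.$$
Take $r=1-\delta$ and $r'=1-\delta\ell^{26}$. If $\nu$ counts the zeros in $|z|\le r$, Jensen's formula gives
$$2\le\log\ell\le T(r)-T(r')\le\nu\log(r/r')\le2\nu\delta\ell^{26}.\qquad∎$$

### A.2 Proof of Lemma 4

Let $1\le m\le N/\ell^3$ be an integer, and suppose $|1-|\lambda||\le1/(2m)$. Then $1/2\le|\lambda|^j\le2$ for $j\le m$. Set
$$Y_k(\lambda):=\sum_{j=0}^{m-1}\lambda^je_{k+m-j},\qquad 0\le k\le N-m.$$
For fixed $\lambda$, one real coordinate of $Y_k$ has variance at least $m/8$. So $|Y_k|^2\ge m/20$ with probability at least $1/2$.

Within a residue class modulo $m$, the $Y_k$ are independent, and there are at least $\ell^3-2$ of them. By Hoeffding's inequality, at least a quarter satisfy this bound, except with probability $\exp(-\ell^3/10)$. Take a union bound over $m$, the classes, and an $N^{-5}$-net of values of $\lambda$. Since $|Y_k'|\le N^3$, we get $\sum_k|Y_k(\lambda)|^2\ge Nm/K$ simultaneously for all admissible $m$ and $\lambda$.

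Suppose now that $\lambda$ is an eigenvalue. By (3) and Lemma 1,
$$X:=\Big[\frac E{1-\lambda z}\Big]=\Big[\frac{c}{1-\lambda z}\cdot\frac P{c_\star}\Big]$$
satisfies $\|X\|^2\le K\|P\|^2\le KNv$. Its coefficients obey $Y_k=X_{k+m}-\lambda^mX_k$. Hence $m\le K_0v$ for a constant $K_0$.

For large $N$, the choice $m=\lfloor K_0v\rfloor+1$ is at most $N/\ell^3$. It must therefore violate $|1-|\lambda||\le1/(2m)$. ∎

### A.3 Coordinates inside the wells

Put $\kappa:=(\alpha+35)\ell/N$, so that $|z|^N\le N^{-\alpha-35}$ for $|z|\le1-\kappa$. Call a zero of $E$ an *anchor* if its modulus is at most $1-2\kappa$. By (5), anchors are more than $3N^{-15}$ apart.

If $f$ is holomorphic and $|f|\le N^{-30}$ on $|z|\le1-\kappa$, then:

(i) Within $N^{-15}$ of each anchor, $E+f$ has exactly one zero. This zero lies within $N^{-16}$ of the anchor, and $|(E+f)'|\ge N^{-11}$ there.

(ii) Every zero $\zeta$ of $E+f$ with $|\zeta|\le1-3\kappa$ is one of these.

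Statement (i) follows from (5), Rouché's theorem and Cauchy's estimate for $f'$. For (ii), Lemma 3b) gives $|E'(\zeta)|>N^{-10}$. Comparing $E$ with $E'(\zeta)(z-\zeta)$ on $|z-\zeta|=N^{-16}$ then produces an anchor.

Let $c\in\mathcal S_N(N^\alpha)$. Call its zeros $\zeta_1,\dots,\zeta_m$ in $|z|\le1-3\kappa$ *deep*, and write
$$c=ps,\qquad p:=\prod_{i=1}^m(1-z/\zeta_i),\qquad\tau_i:=E(\zeta_i)\zeta_i^{-N}.$$
Apply (i) and (ii) to $f=cP/c_\star-E$, using (4). The deep zeros are simple and are attached to distinct anchors $\eta_i$. No other zero of $c$ lies within $N^{-15}$ of $\eta_i$. Moreover $|c'(\zeta_i)P(\zeta_i)|\gtrsim1$, and both factors are $\lesssim1$. Thus
$$|\tau_i|\le N^{\alpha+3},\qquad|c'(\zeta_i)|\gtrsim1,\qquad|P(\zeta_i)|\gtrsim1. \tag{A.1}$$

Conversely, fix the anchors. Applying (i) to $f=-\tau_iz^N$ defines $\zeta_i$ as a holomorphic function of $\tau_i$, for $|\tau_i|\le5N^{\alpha+3}$. The polynomial $ps$ is real when $s$ is real and conjugate anchors carry conjugate values of $\tau_i$. This leaves $n$ real parameters.

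The $k$-th coefficient of $E/(1-z/\zeta_i)$ is
$$\tau_i\zeta_i^{N-k}-\sum_{j>k}e_j\zeta_i^{j-k}, \tag{A.2}$$
whose modulus is $\lesssim1$ for $k\le N$. The $\zeta_i$ are at least $N^{-15}$ apart, and bounded away from zero since $e_0\neq0$. So $p$ and the partial fraction expansion of $1/p$ have coefficients $\lesssim1$. If $s$ has no zero in $|z|\le1-5\kappa$, then the coefficients of $1/s$ up to any degree $O(N)$ are also $\lesssim1$. Consequently
$$\|c\|+\|P\|\lesssim1 \tag{A.3}$$
for all such complex $s$ and all complex $\tau_i$ with $|\tau_i|\le5N^{\alpha+3}$.

### A.4 Proof of Lemma 5

Let $w:=\min(v,N)$ and $\delta:=1/(w\ell^5)$. For $c\in\mathcal S_N(v)$, write $s=\prod_{j=1}^{n-m}(1-\lambda_jz)$, so that $|\lambda_j|\le1+4\kappa$. We claim that
$$|\zeta_i|\le1-2\delta,\qquad|\lambda_j|\le1+5\kappa-\delta .$$
This is immediate if $\delta\le\kappa$. Otherwise $w=v\le N/\ell^5$, and Lemma 4 keeps all eigenvalues at distance at least $5\delta>4\kappa$ from the unit circle, which again gives the claim.

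By Lemma 3c), at most $Kw\ell^8$ anchors can occur, of which at most $2\ell^3$ are real. Cover the disc $|\lambda|\le1+5\kappa-\delta$ by squares whose sides are comparable to, and at most one tenth of, their distance to the circle $|\lambda|=1+5\kappa$. This takes at most $K/\delta=Kw\ell^5$ squares. The real diameter is covered by $K\ell$ intervals of the same kind.

To define a map $\Psi$, choose:

- an anchor for each real deep zero, and a conjugate pair of anchors for each conjugate pair of deep zeros;
- an interval for each real $\lambda_j$;
- a square for each conjugate pair $\lambda_j=x\pm iy$.

The parameters are the real coordinates of $\tau$, each ranging over $[-N^{\alpha+3},N^{\alpha+3}]$, and the coordinates of the intervals and squares. Rescale them to $[-1,1]$.

These maps cover $\mathcal S_N(v)$. There are at most $d$ conjugate pairs, so there are at most $Kw^d\ell^{5n}$ maps. On the complex polydisc of radius $2$, we have $|\tau_i|\le4N^{\alpha+3}$ and $|\lambda_j|<1+5\kappa$. The required bound is then (A.3). ∎

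### A.5 Proof of Lemma 6

We work with $F:=\frac12\|P\|^2=\frac12(NV_N+e_0^2)$. A tangent vector at $c$ is a real polynomial $h$ with $\deg h\le n$ and $h(0)=0$. Let $T_h$ be the matrix of $f\mapsto[hf/c]$ on polynomials of degree at most $N$. Then
$$\partial_hP=-T_hP,\qquad\partial_hF=-\langle P,T_hP\rangle. \tag{A.4}$$
We measure tangent vectors by $|h|_c:=\|h\|+\|T_hP\|$.

We will use a division bound. If a Laurent polynomial $f$ has all its degrees of size $O(N)$, then $\|f\|\le KN\|(1-\lambda z)f\|$ for every $\lambda\in\mathbb C$. To see this, solve for its coefficients forward if $|\lambda|\le1$, and backward otherwise. Factors $c$, $c^*$, $c_\star$ and $p$ can thus be cancelled at the price of a power of $N$.

**Step 1: the noise moves the gradient in every direction.** We show that, at every stationary point $c\in\mathcal S_N(N^\alpha)$,
$$|h|_c\lesssim\|g\|,\qquad g:=(T_h+T_h^\top)P. \tag{A.5}$$
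In this step, $X\approx Y$ means $\|X-Y\|\lesssim\|g\|$.

Put $\phi:=T_hP$, $\psi:=T_h^\top P$ and $\chi:=hc^*+h^*c$. By the definition of $T_h$,
$$c\phi=hP+r_+,\qquad c^*\psi=h^*P+r_-,$$
where $r_+$ has degrees in $[N+1,N+n]$ and $r_-$ has degrees in $[-n,-1]$. Therefore
$$cc^*g=\chi P+c^*r_++cr_- . \tag{A.6}$$
Multiply by $c$ and use (3). In degrees $2n,\dots,N-n$, the coefficients of $c^2c^*g$ and $\chi c_\star E$ agree. By (1), the squares of the latter coefficients sum to at least $\frac N2\|\chi c_\star\|^2$. Hence $\chi\approx0$. The last two terms of (A.6) have disjoint supports, so $r_+\approx0$ as well.

Next we use stationarity. Write $PP^*=R_0+R+R^*$, where $R=\sum_{j\ge1}R_jz^j$ and $R_0=\|P\|^2\ge e_0^2$. By (A.4), $\sum_jt_jR_j=0$ for every series $\sum_j t_jz^j=\tilde h/c$ with $\tilde h$ tangent.

Euclidean division of $R/z$ by the monic polynomial $z^nc^*$ gives $R=c^*a+\rho$, where $a$ has only degrees greater than $n$ and $\rho$ has degrees in $[1,n]$. For $k>n$, the pairing of $(t_j)$ with $z^kc^*$ is the $k$-th coefficient of $\tilde h$, which is zero. Since $t_1,\dots,t_n$ are arbitrary, $\rho=0$. Thus
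$$R_0=PP^*-c^*a-ca^*,\qquad\|a\|\lesssim1 .$$
Multiplying by $h$, we obtain
$$R_0h=c\,(\phi P^*+h^*a-ha^*)-r_+P^*-\chi a .$$
So $h\approx cb$ for a Laurent polynomial $b$ with degrees of size $O(N)$. Then $cc^*(b+b^*)\approx\chi\approx0$, and
$$b+b^*\approx0. \tag{A.7}$$

At a deep zero, $h(\zeta_i)P(\zeta_i)=-r_+(\zeta_i)$, so $h(\zeta_i)\approx0$ by (A.1). Subtract from $h$ its Lagrange interpolant at the nodes $0,\zeta_1,\dots,\zeta_m$, which are at least $N^{-15}$ apart. This gives $h\approx ph_1$ for a polynomial $h_1$ with $h_1(0)=0$. Cancelling $p$, we get $sb\approx h_1$.

Multiply by the power series $1/s$, whose relevant coefficients are $\lesssim1$. Since $h_1/s$ has only positive degrees, the part of $b$ in degrees $\le0$ is $\approx0$. By (A.7), $b\approx0$. Hence $h\approx0$, and then $\phi\approx0$ because $c\phi=hP+r_+$. This proves (A.5).

**Step 2: stationary points are not too sensitive to the noise.** Regard $F$ as a function of $c$ and $e=(e_0,\dots,e_N)$. At fixed $c$, the perturbation $\dot e:=[cg/c_\star]$ changes $P$ at rate $g$. It therefore changes $\partial_hF$ at rate $-\|g\|^2$. By (A.5), $\partial_e\nabla_cF$ has rank $n$ at each stationary point in $\mathcal S_N(N^\alpha)$.

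The pairs $(c,e)$ with $\nabla_cF=0$ at which this rank condition holds form a manifold of dimension $N+1$. Sard's theorem, applied to its projection on $e$, shows that almost surely all these stationary points are nondegenerate.

A nondegenerate stationary point is locally a smooth function of $e$. Let $\varphi$ be any coefficient of $c$ or $P$ along such a branch, and let $D_j\varphi$ be its total derivative with respect to $e_j$. We claim that
$$\mathbb E\sum_{c}\frac{|D_j\varphi|}{1+\varphi^2}\le\pi(2N+1)^{n+1}, \tag{A.8}$$
where the sum runs over all nondegenerate stationary points.

Fix the other innovations, and bound the density of $e_j$ by one. By the one-dimensional area formula, the integral of the sum over $e_j$ equals $\int_{\mathbb R}\mathcal N(t)(1+t^2)^{-1}dt$. Here $\mathcal N(t)$ counts the points $(c,e_j)$ on these branches with $\varphi=t$ and $D_j\varphi\ne0$. These are nonsingular solutions of the $n+1$ polynomial equations $\nabla_cF=0$, $\varphi=t$, of degrees at most $2N+1$. Bézout's theorem gives (A.8).

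On $\mathcal S_N(N^\alpha)$ we have $|\varphi|\lesssim1$. Apply Markov's inequality to the $O(N^2)$ choices of $(\varphi,j)$. Almost surely, for large $N$, the total derivatives at all stationary points in this set satisfy, for every direction $\dot e$,
$$\|\dot c\|+\|\dot P\|\lesssim\|\dot e\|. \tag{A.9}$$

**Step 3: a lower bound for the Hessian.** Given $h\neq0$, take $\dot e=[cg/c_\star]$ again, so that $\|\dot e\|\le K\|g\|$. Since $\dot P=g-T_{\dot c}P$, inequality (A.9) gives $|\dot c|_c\lesssim\|g\|$. Differentiating $\partial_hF=0$ along the branch and using (A.5), we find $\dot c\ne0$ and
$$\nabla^2F(h,\dot c)=\|g\|^2\gtrsim|h|_c\,|\dot c|_c . \tag{A.10}$$

**Step 4: depth.** Near $c$, use as coordinates the $\tau_i$ and the coefficients of $s$. We have $|s|\gtrsim1$ on $|z|\le1-4\kappa$ and within $N^{-16}$ of each $\eta_i$. This persists on a complex coordinate ball of radius $N^{-K}$. On that ball the factorization $ps$ is unique, so these are genuine coordinates, and (A.3) applies.

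The Euclidean norm of a coordinate velocity $(\dot\tau,\dot s)$ at $c$ is comparable, up to powers of $N$, to the norm $|h|_c$ of the corresponding tangent vector. One direction follows from (A.3) and Cauchy's estimates. For the other, $\dot\zeta_i=-h(\zeta_i)/c'(\zeta_i)$ and $p\dot s=h-\dot ps$ give $|\dot\zeta_i|+\|\dot s\|\lesssim\|h\|$. By (3) and (A.2), $\tau_i$ is the sum of $\sum_{j>N}e_j\zeta_i^{j-N}$ and the $N$-th coefficient of
$$\frac{sP}{c_\star}\prod_{j\ne i}(1-z/\zeta_j).$$
Differentiation gives $|\dot\tau_i|\lesssim|h|_c$.

By (A.10), all singular values of the coordinate Hessian at $c$ are therefore $\gtrsim1$. At a local minimizer, this Hessian is positive definite. By (A.3), the third derivatives are $\lesssim1$ on half the ball. Hence $V_N$ is strictly convex on a smaller ball of radius $\gtrsim1$, and exceeds $V_N(c)+2\epsilon_N$ on its boundary, for some $\epsilon_N\gtrsim1$ independent of $c$.

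Let $U_c$ be the part of this ball where $V_N<V_N(c)+\epsilon_N$. It is a connected component of that strict sublevel set, and $c$ is its only stationary point. If $U_c$ meets $U_{\tilde c}$ and $V_N(c)\le V_N(\tilde c)$, then $U_c\subset U_{\tilde c}$, so $c=\tilde c$. The neighborhoods are thus pairwise disjoint. ∎
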